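# Regret Limits of Mixed-Input Bayesian Optimization With Arrowhead Gaussian Process Surrogates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mixed-input Bayesian optimization is used in structural damage diagnosis to search over a categorical location and a continuous severity. The method of Huang *et al.* runs Thompson sampling with one multioutput Gaussian process per category. Each of these "arrowhead" surrogates treats the remaining categories as mutually independent. In this article, we determine the cost of this simplification when the continuous input is scalar, the observations are noisy, and every retained covariance is exact. The Bayesian regret is sublinear for all smooth kernels and known smooth prior means if and only if no category is correlated with two others. Otherwise, however weak the correlations, a nonstationary example with nonzero mean has linear regret. For Gaussian kernels, the regret is at most $T^{\max\{1/2,\ \tau/(1+\tau)\}+o(1)}$, where $\tau$ is a weighted count of triangles in the correlation graph. Zero-mean examples show that this exponent is the best possible for every $\tau\ge1$. In particular, the published square-root rate holds for $\tau\le1$ and can fail for every $\tau>1$.**

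***Index Terms*—Bayesian optimization, multioutput Gaussian process, negative transfer, regret lower bound, Thompson sampling.**

## I. Introduction

Model-based damage diagnosis looks for the location and severity of a defect that best explain a measured response. Each trial needs a finite element run, so Bayesian optimization (BO) with mixed inputs is a natural tool. The multiarmed bandit method of Nguyen *et al.* [2], MAB-BO, models each category by its own Gaussian process (GP).

Huang *et al.* [1] let the categories share data. Their method, MAB-MGP-BO, gives each category a multioutput GP of the type in [3], which links that category to all the others and leaves the others unlinked. The covariance matrix has the shape of an arrowhead. This structure has been recommended as a protection against negative transfer [4], and it is also used in transfer learning for BO [5].

For $m$ categories and information gain $O(T^\alpha)$, Theorem 1 of [1] states a Bayesian regret of $O(\sqrt{mT^{1+\alpha}\log T})$. For infinitely smooth kernels this is $T^{1/2+o(1)}$. The proof uses the probability matching property of Thompson sampling (TS) [6], which requires draws from the true posterior. However, if two categories are correlated, the surrogate of any third category declares them independent. The surrogates then cannot all be the true prior.

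Existing theory does not say what this costs. The recent bounds of Takeno and Iwazaki [7] assume the true posterior, and the frequentist bound of [8] needs an inflated variance. The sensitivity bound of [9] does not give sublinear regret for a fixed error in the prior. Negative transfer in multitask BO has also been observed in experiments [10].

The closest lower bounds are those of Hamidi and Bayati [11]. They show that linear TS with a wrong prior or noise law can have linear regret up to a horizon exponential in the dimension. We borrow their idea of adding up many small selection biases. They create these biases with changing action sets. Here the domain is a fixed interval, one prior serves all horizons, and the noise law and the law of every category are correct.

This work makes two contributions, both for a scalar continuous input and Gaussian noise.

1. We characterize the correlation matrices for which MAB-MGP-BO has sublinear regret under all smooth kernels and known smooth means. Their graph must be a matching.
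2. For Gaussian kernels and exact retained covariances, we bound the regret exponent in terms of a triangle index $\tau$. We show that the bound is sharp in the worst case for every $\tau\ge1$.

Section II reviews the method. Section III states the results and outlines the arguments. Section IV illustrates them, and Section V concludes. The proofs are in the Appendix.

## II. Review of MAB-MGP-BO

Let $H=L^2(\mathbb R)$, and let $W_1,\dots,W_m$ be jointly Gaussian white noises with correlation matrix $B$. The objective in category $a$ is

$$f_a(x)=\mu_a(x)+W_a(\phi_a(x)),\qquad \mathbb E[W_a(g)W_b(g')]=B_{ab}\langle g,g'\rangle,\tag{1}$$

where $x\in[0,1]$, and $\mu_a(x)\in\mathbb R$ and $\phi_a(x)\in H$ are known. The *correlation graph* joins $a\ne b$ when $B_{ab}\ne0$.

We speak of *Gaussian kernels* when $\phi_a(x)=k_a(x-\cdot)$ and $k_a(x)$ is a nonzero multiple of $\exp(-x^2/(2l_a^2))$. Then (1) is a convolution process.

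The surrogate of category $r$ uses a set $S_r$ of other categories as sources. It keeps every $\mu_a$ and $\phi_a$, but assumes that

$$W_r=\sum_{a\in S_r}B_{ra}W_a+\sqrt{v_r}\,W_r',\qquad v_r=1-\sum_{a\in S_r}B_{ra}^2,\tag{2}$$

where $W_r'$ and the $W_a$, $a\ne r$, are independent white noises. MAB-BO takes $S_r=\emptyset$. MAB-MGP-BO takes all other categories as sources, which gives the covariance in [1, eq. (7)] with every nonzero block exact. A joint prior is not specified in [1]. The law (1) is the only Gaussian prior that agrees with surrogate $r$ in block row $r$ for every $r$.

Write $z=(a,x)$, and let $D_t$ be the data before iteration $t$, with $D_1=\emptyset$. Let $\hat f_t(z)$ and $\sigma_t(z)$ be the posterior mean and standard deviation of $f_a(x)$ under surrogate $a$. Each category draws a function $\tilde f_t(a,\cdot)$ from its own surrogate posterior, independently of the others. The algorithm selects a maximizer $z_t$ of $\tilde f_t$, with a fixed rule for ties. It observes $f(z_t)+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$ are independent and $\sigma_\epsilon>0$. Under the prior (1),

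$$\mathit{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\{\max_z f(z)-f(z_t)\}.\tag{3}$$

## III. Convergence Analysis

Two assumptions are in force throughout.

*Assumption 1:* $B$ is positive definite, and $\sum_{a\ne r}B_{ra}^2<1$ for every $r$.

*Assumption 2:* Every $\mu_a$ and $\phi_a$ is infinitely differentiable on $[0,1]$.

The first gives each surrogate a private component. The second holds for Gaussian kernels with smooth means. It implies the derivative and information gain assumptions of [1], the latter for every $\alpha>0$ (Appendix A).

### A. General Smooth Kernels

Our first lower bound also allows the correlations to be refitted. A *refitting rule* replaces $B_{ra}$ in (2), at each iteration, by any measurable function $\hat B_{ra}$ of the data. We require only that, for some $\kappa>0$,

$$1-\sum_{a\ne r}\hat B_{ra}^2\ge\kappa,\qquad \hat B_{ra}B_{ra}\ge\kappa\quad\text{whenever }B_{ra}\ne0.\tag{4}$$

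Keeping the true values is one such rule.

**Theorem 1:**

(i) Suppose that the correlation graph has maximum degree at most one. Then, for every $\alpha\in(0,1)$, MAB-MGP-BO with the true correlations satisfies

$$\mathit{BayesRegret}(T)=O\Big(\sqrt{m^{1-\alpha}T^{1+\alpha}\log(mT)}\Big).\tag{5}$$

The constant depends only on $\sigma_\epsilon$ and on uniform bounds for $\|\phi_a\|$, $\|\phi_a'\|$ and the information gain of one category. For every $B$, the same bound holds if each category draws from its exact marginal posterior.

(ii) Suppose that some category has two neighbors. Then there are $\mu_a$ and $\phi_a$ satisfying Assumption 2 such that, under every refitting rule, MAB-MGP-BO has

$$\mathbb P\big(f(z_t)\le\max_z f(z)-1\ \text{ for all }t\ge1\big)>0.$$

In particular, its Bayesian regret is $\Omega(T)$.

Part (i) follows from standard arguments. For part (ii), relabel the categories and change the signs of the white noises so that $\rho:=B_{12}>0$ and $B_{23}>0$.

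For $k\ge k_0$, a large absolute constant, define the block $I_k=\{2^k,\dots,2^{k+1}-1\}$. Choose orthonormal $e_i\in H$ and put

$$\theta_{a,i}=W_a(e_i),\quad \delta_k=e^{-k^2},\quad o_{1,k}=k^3,\quad o_{2,k}=k^9,\quad w_k=2^{-3k/4}.$$

For $a\in\{1,2\}$ and $i\in I_k$, the *probe* $(a,i)$ is the input $(a,2^{k_0}/i)$. Set

$$f_a(2^{k_0}/i)=\delta_k(\theta_{a,i}-o_{a,k}),\qquad f_a(0)=0.\tag{6}$$

Between consecutive probes, take convex combinations of the two values. The weight is a rescaled copy of a fixed, strictly increasing smooth function whose derivatives all vanish at both ends. The $j$th derivatives of $\mu_a$ and $\phi_a$ on block $k$ are then $O(4^{jk}k^9e^{-k^2})$, so Assumption 2 holds. Finally, set

$$f_3(x)=-x\sum_kw_k\sum_{i\in I_k}\theta_{3,i},\qquad f_a\equiv0\quad(a\ge4).\tag{7}$$

The series converges because $\sum_k2^kw_k^2<\infty$.

The mechanism is as follows. Category 1 learns each block long before category 2 does. Category 2 then favors the probes at which $\theta_{1,i}$ is large. Surrogate 3 treats these two categories as independent, so it does not correct for the selection. The resulting biases add up to infinity.

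To state this precisely, define the *auxiliary run* by replacing every draw of category 3 with the function $-x$.

*Lemma 1:* There is an event $\mathcal G$ of positive probability, conditionally independent of $W_3$ given $(W_1,W_2)$, on which $f_1,f_2\le0$. Almost surely on $\mathcal G$, the auxiliary run satisfies $\hat f_t(3,1)\le-\log t$ for all large $t$.

### B. Gaussian Kernels

For Gaussian kernels, the selection bias is negligible. What remains is the double counting of correlated sources, measured by the *triangle index*

$$\tau=\max_r\frac1{v_r}\sum_{a,b\in S_r,\ a\ne b}|B_{ra}B_{ab}B_{br}|.\tag{8}$$

The sum is over ordered pairs. In asymptotic statements about $T$, the model is fixed.

**Theorem 2:**

(i) For Gaussian kernels and any source sets, TS with the surrogates (2) satisfies

$$\mathit{BayesRegret}(T)\le T^{\max\{1/2,\ \tau/(1+\tau)\}+o(1)}.\tag{9}$$

(ii) Let $n=m-2\ge2$ and $0<\rho<n^{-1/2}$. Let the first $m-1$ categories have pairwise correlation $\rho$, and let category $m$ be independent of them. For MAB-MGP-BO,

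$$\tau=\frac{n(n-1)\rho^3}{1-n\rho^2}.$$

For every $\delta>0$, there are Gaussian kernels such that, with zero prior means, MAB-MGP-BO has $\mathit{BayesRegret}(T)\ge T^{\tau/(1+\tau)-\delta}$ for all large $T$.

Already for $m=4$, the index in (ii) takes every positive value. Hence the exponent in (9) cannot be lowered at any $\tau\ge1$. For $\tau>1$, part (ii) contradicts the bound of [1], under the prior (1), for every $0<\alpha<(\tau-1)/(\tau+1)$.

The main step is a calibration result. Let $\xi_t$ be the smallest nonnegative number such that

$$|f(z)-\hat f_t(z)|\le\xi_t\sigma_t(z)+1/T\quad\text{for all }z.\tag{10}$$

*Lemma 2:* Consider Gaussian kernels and any $\lambda>1+\tau$. Uniformly over adaptive sampling policies and $y\ge0$,

$$\mathbb P\Big(\max_{t\le T}\xi_t>y\Big)\le T^{o(1)}e^{-y^2/(2\lambda)}+O(T^{-3}).\tag{11}$$

The proof uses the prior–posterior ratio martingale, which was applied to misspecified GPs in [12], and the determinant doubling device of [13]. Part (i) then follows by the saturation argument of [14]. Part (ii) uses a polynomially rare event on which TS stays in a wrong category, as does the two-arm example in [7]. We choose the event so that its probability matches (11).

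## IV. Illustration With Many Categories

The case study in [1] has 25 locations. Table I evaluates Theorem 2 for the matrices of part (ii) with $m=25$. The *exponent* is $\limsup_T\log \mathit{BayesRegret}(T)/\log T$.

**TABLE I. Supremum of the exponent over Gaussian kernels**

| $\rho$ | $\tau$ | MAB-MGP-BO | MAB-BO |
|---|---|---|---|
| 0.10 | 0.66 | at most 0.5 | at most 0.5 |
| 0.12 | 1.31 | 0.567 | at most 0.5 |
| 0.15 | 3.54 | 0.780 | at most 0.5 |
| 0.20 | 50.6 | 0.981 | at most 0.5 |

Sharing data can thus be polynomially worse than ignoring the correlations. In this family, the threshold $\tau=1$ is reached at $\rho\sim m^{-2/3}$ as $m\to\infty$.

*Corollary 1:* Among models with Gaussian kernels, $m$ categories and all $v_r\ge1/2$, the supremum of the exponent of MAB-MGP-BO is $1-(1+o(1))\sqrt{2/m}$ as $m\to\infty$.

*Proof:* The symmetric matrix with entries $|B_{ab}|$, $a\ne b$, and zero diagonal has row sums at most $\sqrt{(m-1)/2}$. The same number bounds its operator norm. Since $(1-v_r)/v_r\le1$, it also bounds $\tau$. Conversely, $\rho=(2n)^{-1/2}$ in Theorem 2(ii) gives $\tau=(n-1)/\sqrt{2n}$. ∎

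## V. Conclusion

With a scalar continuous input, paths in the correlation graph decide whether arrowhead surrogates are safe for all smooth kernels and means. Triangles govern their worst-case regret for Gaussian kernels. The results suggest two repairs. Drawing from exact marginal posteriors restores the rate $T^{1/2+o(1)}$. For Gaussian kernels, it is enough to drop sources until $\tau\le1$.

The lower bounds are asymptotic worst-case statements, and they do not dispute the experiments in [1]. Theorem 1(ii) uses nonstationary kernels and a nonzero mean, and it does not cover refitting of the marginal kernels. Theorem 2(ii) uses fixed hyperparameters, a long length scale and a high signal-to-noise ratio. We have not proved (9) for continuous inputs of higher dimension.

## Appendix: Proofs

Below, $\bar\Phi$ is the standard normal upper tail. Positive constants $C$ and $c$ may change from line to line. Other notation is local to each subsection.

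### A. Lemmas Used

*Lemma 3:* Let $h$ be a centered GP on $[0,1]$ with $C^1$ paths and standard deviation $\sigma(x)$. Suppose that $h(0)$ and every $h'(x)$ have variance at most $L^2$. For integers $n\ge2$ and for $y>0$,

$$\mathbb E\sup_x\big(|h(x)|-3\sqrt{\log n}\,\sigma(x)\big)_+\le CL/n,\tag{12}$$

$$\mathbb P(\sup|h|>2L+y)\le\exp\{-y^2/(2\sup\sigma^2)\}.\tag{13}$$

*Proof:* Take a grid of mesh $n^{-2}$. Within a cell, $h$ changes by at most $\|h'\|_{L^2}/n$, and $\sigma$ changes by at most $L/n^2$. At each grid point, the expected positive part is at most $2Ln^{-9/2}$. Summing gives (12). Since $\mathbb E\sup|h|\le2L$, (13) is the Borell–TIS inequality [15, Th. 2.1.1]. ∎

Under Assumption 2, the paths are smooth by Sobolev embedding. Applying (13) to $f_a'-\mu_a'$ gives the Gaussian derivative tails assumed in [1]. Conditioning reduces variances, so Lemma 3 also applies to all centered posterior draws, with $L$ a bound on $\|\phi_a\|$ and $\|\phi_a'\|$.

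*Lemma 4:* For every $\alpha\in(0,1)$, each category has maximum information gain $\gamma_T=O(T^\alpha)$. Moreover, $\sum_{t\le T}\sigma_t^2(z_t)\le Cm^{1-\alpha}T^\alpha$, for surrogate or exact posteriors.

*Proof:* Piecewise Taylor expansion gives a subspace of dimension $O(T^{\alpha/2})$ within distance $1/T$ of every $\phi_a(x)$. Split a noise-normalized Gram matrix as $K_1+K_2$ along this subspace and its complement. The inequality $\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{tr}K_2$ gives the first claim.

Each $\sigma_t^2(a,x)$ is at most the single-output variance computed from the data of category $a$. Over $T_a$ evaluations, these variances sum to at most $C\gamma_{T_a}$ [16, Lemmas 5.3 and 5.4]. Finally, $\sum_aT_a^\alpha\le m^{1-\alpha}T^\alpha$. ∎

### B. Proof of Lemma 1

*Step 1: Posterior formulas.* Almost surely, the auxiliary run evaluates a probe with a positive draw whenever one exists. Otherwise it evaluates a point where $f$ is known to be zero.

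Let $N_{a,i}$ be $\delta_k^2/\sigma_\epsilon^2$ times the current number of evaluations of $(a,i)$. Give each probe its own noise sequence. Its sufficient statistic and single-output posterior mean can then be written as

$$Y_{a,i}=N_{a,i}\theta_{a,i}+\omega_{a,i}(N_{a,i}),\qquad \hat\theta_{a,i}=\frac{Y_{a,i}}{1+N_{a,i}},$$

where the $\omega_{a,i}$ are independent standard Brownian motions.

Let $\{a,a'\}=\{1,2\}$ and $b=\hat B_{aa'}$. Under surrogate $a$, the posterior of $\theta_{a,i}$ has precision $1/s_{a,i}+N_{a,i}$ and mean $\bar\theta_{a,i}$, where

$$s_{a,i}=1-b^2+\frac{b^2}{1+N_{a',i}}\in[\kappa,1],\qquad \bar\theta_{a,i}=\frac{b\hat\theta_{a',i}+s_{a,i}Y_{a,i}}{1+s_{a,i}N_{a,i}}.\tag{14}$$

The draw at this probe is positive with probability $\bar\Phi(\zeta_{a,i})$, where the *score* is

$$\zeta_{a,i}=(o_{a,k}-\bar\theta_{a,i})\sqrt{1/s_{a,i}+N_{a,i}}.$$

The variables

$$L_i=\sum_{a=1,2}\Big(|\theta_{a,i}|+\sup_{N\ge0}\frac{|\omega_{a,i}(N)|}{(1+N)^{2/3}}\Big)$$

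are independent and identically distributed. They have Gaussian tails by the Borell–TIS inequality. Let $\mathcal G$ be the event that $L_i\le k/2$ for all $k\ge k_0$ and $i\in I_k$. A union bound gives $\mathbb P(\mathcal G)\ge1/2$ for large $k_0$. On $\mathcal G$, we have $f_1,f_2\le0$.

We now work on $\mathcal G$. Constants may depend on the outcome, but not on the iteration or the probe. Define the *height* $h_{a,i}=o_{a,k}\sqrt{1+N_{a,i}}$. Since $|\bar\theta_{a,i}|\le L_i$,

$$h_{a,i}/2\le\zeta_{a,i}\le Ch_{a,i}.\tag{15}$$

Let $\beta_t$ be the smallest height at iteration $t$. It is nondecreasing in $t$.

*Step 2: The selected probe almost minimizes the score.* Let $\nu_t$ be one plus the number of earlier probe evaluations. Let $q_t$ be the conditional probability of a probe evaluation at iteration $t$. Then $q_t\ge\bar\Phi(\zeta')$ for every score $\zeta'$.

Call an evaluation of $(a,i)$ *exceptional* if $\bar\Phi(\zeta_{a,i})<q_t/(i\nu_t)^2$. The expected number of exceptional evaluations is at most

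$$2\,\mathbb E\sum_tq_t/\nu_t^2\le2\sum_{\nu\ge1}\nu^{-2}.$$

So there are almost surely finitely many.

For $x\ge y\ge0$, we have $\bar\Phi(x)/\bar\Phi(y)\le e^{-(x^2-y^2)/2}$. Every nonexceptional evaluation therefore satisfies

$$\zeta_{a,i}^2\le\zeta'^2+4\log(i\nu_t)\quad\text{for every score }\zeta'.\tag{16}$$

Since $\log i\le Ck\le Ch_{a,i}^{1/3}$, (15) and (16) give $h_{a,i}^2\le C(\beta_t^2+\log\nu_t)$. One evaluation increases a squared height by at most $C$. Hence every probe evaluated so far has height at most $\bar h=C(\beta_t^2+\log\nu_t)^{1/2}$.

Such a probe has $k\le\bar h^{1/3}$ and has been evaluated at most $\sigma_\epsilon^2\bar h^2e^{2k^2}$ times. Thus $\log\nu_t\le C\bar h^{2/3}$, which implies $\log\nu_t\le C\beta_t^{2/3}$. Substituting into (16), every nonexceptional evaluation satisfies

$$h_{a,i}\le C\beta_t,\qquad \zeta_{a,i}\le\zeta'+C\beta_t^{-1/3}\quad\text{for every score }\zeta'.\tag{17}$$

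By Lévy's conditional Borel–Cantelli lemma [17, Sec. 12.15], either $\sum_uq_u<\infty$ or $\nu_t/\sum_{u<t}q_u\to1$. In both cases $\sum_{u<t}q_u\le C\nu_t$. For $u<t$, (15) gives $q_u\ge e^{-C\beta_t^2}$. Therefore $\log t\le C\beta_t^2$.

Let $K$ be the largest block evaluated in category 2 before iteration $t$, with $K=k_0-1$ if there is none. Then $\beta_t\le(K+1)^9$, so

$$\log t\le CK^{18}.\tag{18}$$

*Step 3: The design of category 2 follows $\theta_1$.* Let $t$, and hence $K$, be large. Call block $k$ *recent* if $K-\sqrt K\le k\le K$. No evaluation in a recent block is exceptional.

Consider iteration $t$, or an earlier iteration at which category 2 evaluates a recent block. By (17), the smallest height is then at least $cK^9$. At that iteration, for all $i$ in blocks up to $K+1$,

$$\frac1{1+N_{1,i}}\le CK^{-12},\qquad \hat\theta_{1,i}=\theta_{1,i}+O(K^{-3}),\qquad s_{2,i}=s+O(K^{-12}),\tag{19}$$

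where $b=\hat B_{21}\ge\kappa$ and $s=1-b^2\in[\kappa,1]$.

We apply (17) in three ways. First, compare an evaluated recent probe of category 2 with an unevaluated one in block $K+1$. Since $(K+1)^9/k^9=1+O(K^{-1/2})$, the evaluated probe has $N=O(K^{-1/2})$. Hence $N_{2,i}\le k^{-1/3}$ in all recent blocks, up to iteration $t$.

Second, every probe of category 2 in block $K-1$ has been evaluated. Otherwise, the first probe evaluated in block $K$ would have exceeded its score by at least $K^9-(K-1)^9-O(K)$.

Third, compare two probes in the same recent block. Write $N_i=N_{2,i}$ and

$$\varepsilon_i=k^{-1/3}(1+L_i)+\sup_{N\le k^{-1/3}}|\omega_{2,i}(N)|.$$

Then $|Y_{2,i}|\le\varepsilon_i$, and (14) and (19) give

$$\zeta_{2,i}=k^9\sqrt{1/s+N_i}-b\theta_{1,i}/\sqrt s+O(\varepsilon_i).$$

Apply (17) at the last evaluation of $(2,j)$ before $t$, and multiply by $\sqrt{1/s+N_i}+\sqrt{1/s+N_j}$. From then on, $N_i$ can only grow, while $N_j$ grows by exactly $\delta_k^2/\sigma_\epsilon^2$. So at iteration $t$, whenever $N_j>0$,

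$$k^9(N_i-N_j)\ge\Lambda_{ij}(\theta_{1,i}-\theta_{1,j})-C(\varepsilon_i+\varepsilon_j)\quad\text{for some }\Lambda_{ij}\in[2\kappa,C].\tag{20}$$

*Step 4: An identity for the bias.* Let $M_{a,i}=\mathbb E[\theta_{a,i}\mid D_t]$ be the true posterior mean, $a=1,2$. It is given by (14) with $b=\rho$, so $|M_{a,i}|\le L_i$. Put

$$U_i=\frac{M_{1,i}-\rho M_{2,i}}{1-\rho^2},\qquad U_i'=\frac{M_{2,i}-\rho M_{1,i}}{1-\rho^2},\qquad g_i=\frac{N_i}{1+N_i}.$$

The normal equations are $U_i+N_{1,i}M_{1,i}=Y_{1,i}$ and $U_i'+N_iM_{2,i}=Y_{2,i}$. Also, $M_{1,i}=U_i+\rho U_i'$ and $M_{2,i}=U_i'+\rho U_i$. Together these give

$$\hat\theta_{2,i}=U_i'+\rho g_iU_i,\qquad \hat\theta_{1,i}=M_{1,i}-\frac{\rho U_i'}{1+N_{1,i}}.\tag{21}$$

Beyond block $K$, we have $U_i'=g_i=0$. In recent blocks, $|U_i'|\le2\varepsilon_i$, and so $U_i=\theta_{1,i}+O(\varepsilon_i)$.

The variable $\sum_{a=1,2}\sum_kw_k|\sum_{i\in I_k}\theta_{a,i}|$ is integrable. Its conditional expectations given $D_t$ form an almost surely bounded martingale. Hence $\sum_kw_k|\sum_{i\in I_k}M_{a,i}|\le C$ for all $t$. The same bound holds for $U$ and $U'$.

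Define the empirical covariance

$$Q_k=\frac1{2\cdot4^k}\sum_{i,j\in I_k}(g_i-g_j)(U_i-U_j).$$

Then $\sum_{I_k}g_iU_i=\bar g_k\sum_{I_k}U_i+2^kQ_k$, where $\bar g_k\in[0,1]$ is the block average of $g_i$. By (19) and (21),

$$\begin{aligned}\sum_kw_k\sum_{i\in I_k}\hat\theta_{2,i}&=\rho\sum_{k\le K}2^{k/4}Q_k+O(1),\\ \sum_kw_k\sum_{i\in I_k}\hat\theta_{1,i}&=O(2^{K/4}K^{-11}).\end{aligned}\tag{22}$$

*Step 5: The bias diverges.* Take a pair in a recent block, ordered so that $d=\theta_{1,i}-\theta_{1,j}\ge0$. Put $e=\varepsilon_i+\varepsilon_j$ and $X=k^9(g_i-g_j)$. Note that $g_i-g_j$ is $N_i-N_j$ times a factor in $[1/4,1]$.

If $N_j>0$, then (20) gives $X\ge cd-Ce$. If $N_j=0$, then $X\ge0$. Exchanging $i$ and $j$ gives $X\le C(d+e)$ in the same way. Therefore

$$k^9(g_i-g_j)(U_i-U_j)\ge c\,\mathbf 1\{N_j>0\}\,d^2-C(de+e^2).$$

Within a block, the vectors $(\theta_{1,i},\varepsilon_i)$ are independent under the unconditioned law. Their fourth moments are uniformly bounded, and $\mathbb E\varepsilon_i^2=O(k^{-1/3})$. By Chebyshev's inequality and the Borel–Cantelli lemma, the pair averages of $d^2$ and $e^2$ tend almost surely to $2$ and $0$.

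Hence $k^9Q_k\ge-o(1)$ uniformly over recent blocks. Since all of block $K-1$ has been evaluated, $(K-1)^9Q_{K-1}\ge c$. The older blocks have $|Q_k|\le Ck$ and contribute $O(K2^{(K-\sqrt K)/4})$. The first sum in (22) is thus at least $c\,2^{K/4}K^{-9}$.

Category 3 has no informative observations in the auxiliary run, and $\hat B_{32}\ge\kappa$. So

$$\hat f_t(3,1)=-\sum_kw_k\sum_{i\in I_k}(\hat B_{31}\hat\theta_{1,i}+\hat B_{32}\hat\theta_{2,i})\le-c\,2^{K/4}K^{-9}.$$

By (18), this is eventually below $-\log t$. ∎

### C. Proof of Theorem 1

*(i)* In a matching, category $r$ and its possible neighbor are independent of all other categories. Surrogate $r$ gives them the correct joint law, so its posterior for $f_r$ is exact. It therefore suffices to treat independent draws from exact marginals.

Condition on $D_t$. Put $F=\max f$, $\tilde F=\max\tilde f_t$, $b=\max\hat f_t$ and $p_a(y)=\mathbb P(\max f_a>y)$. The usual correlation gap argument [18] gives

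$$\mathbb P(F>y)\le\min\Big\{1,\sum_ap_a(y)\Big\}\le2\Big(1-\prod_a(1-p_a(y))\Big)=2\,\mathbb P(\tilde F>y).$$

Since $b\le\mathbb E\tilde F$, integration yields $\mathbb EF\le\mathbb E\tilde F+2\mathbb E(\tilde F-b)_+$. Also, $\mathbb Ef(z_t)=\mathbb E\hat f_t(z_t)$ and $\hat f_t(z_t)\le b$. By (12) with $n=mT$, the expected regret at iteration $t$ is at most

$$3\,\mathbb E\big(\tilde f_t(z_t)-\hat f_t(z_t)\big)_+\le9\sqrt{\log(mT)}\,\mathbb E\sigma_t(z_t)+C/T.$$

The Cauchy–Schwarz inequality and Lemma 4 give (5).

*(ii)* Since $B$ is positive definite, $f_3(1)$ has positive variance given $(W_1,W_2)$. Thus $\mathcal G'=\mathcal G\cap\{f_3(1)\ge1\}$ has positive probability.

Along the auxiliary run, generate the slopes that category 3 would draw, using fresh independent normal variables. Their variances are positive and uniformly bounded. Given $f$, the noise and the whole auxiliary run, the $t$th slope is nonnegative with some probability $\pi_t<1$.

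By Lemma 1, $\sum_t\pi_t<\infty$ almost surely on $\mathcal G'$. So all the slopes are negative with conditional probability $\prod_t(1-\pi_t)>0$. In that case the actual run coincides with the auxiliary run. Every evaluated value is then at most $0$, while $\max f\ge1$. ∎

### D. Proof of Lemma 2

Rescale so that $\sigma_\epsilon=1$. By a union bound, it suffices to treat one category $r$. Let $A$ be the correlation matrix of the white noises under surrogate $r$. Both $A$ and $B$ act on $H^m$ through the category index.

Let $\psi(a,x)\in H^m$ have $\phi_a(x)$ in position $a$ and zeros elsewhere. Put $W(\psi(a,x))=W_a(\phi_a(x))$, extended linearly. Fix $t$ and $x$, write $\psi=\psi(r,x)$ and $\psi_s=\psi(z_s)$, and set

$$V=\sum_{s<t}\psi_s\otimes\psi_s,\quad Z=\sum_{s<t}\epsilon_s\psi_s,\quad u=(A^{-1}+V)^{-1}\psi,\quad g=A^{-1}u=\psi-Vu.$$

The Gaussian posterior formulas give

$$f_r(x)-\hat f_t(r,x)=W(g)-\langle u,Z\rangle,\qquad \sigma_t^2(r,x)=\langle g,Ag\rangle+\langle u,Vu\rangle.\tag{23}$$

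*Step 1: Triangles.* The operator $V$ is block diagonal, with blocks $V_a$. For $a\ne r$, we have $g_a=-V_au_a$ and $u_a=g_a+A_{ra}g_r$. Thus $g_a=-A_{ra}(I+V_a)^{-1}V_ag_r$, and $\|g_a\|\le|A_{ra}|\,\|g_r\|$. In particular, $g_a=0$ outside $S_r\cup\{r\}$. Hence

$$\langle g,(B-A)g\rangle=\sum_{a,b\in S_r,\ a\ne b}B_{ab}\langle g_a,g_b\rangle\le\tau v_r\|g_r\|^2.$$

Since $\langle g,Ag\rangle=v_r\|g_r\|^2+\sum_{a\ne r}\|g_a+A_{ra}g_r\|^2$, we obtain

$$\langle g,Bg\rangle\le(1+\tau)\langle g,Ag\rangle.\tag{24}$$

*Step 2: Reduction to dimension $o(\log T)$.* For Gaussian kernels, $\phi_a$ extends to an entire Hilbert-space-valued function. Its Taylor coefficients $\phi_{a,j}$ therefore decay faster than any geometric sequence. Choose $J=o(\log T)$ with $\sum_{j>J}\|\phi_{a,j}\|\le T^{-10}$ for all $a$.

Let $\Pi$ project each component of $H^m$ onto the span of all $\phi_{a,j}$ with $j\le J$. It commutes with $A$ and $B$, and it has rank $d=o(\log T)$. On its range, $W$ is represented by a vector $w\sim\mathcal N(0,B)$ that is independent of the rest of $W$.

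By Markov's inequality, with probability $1-O(T^{-3})$,

$$\sup_z|W(\psi(z)-\Pi\psi(z))|\le T^{-7},\qquad \sum_{s\le T}|\epsilon_s|\le T^4.$$

Put $g'=\Pi g$ and $u'=\Pi u=Ag'$. Since $\|u\|\le C$, on this event we have, uniformly in $t$ and $x$,

$$\begin{aligned}f_r(x)-\hat f_t(r,x)&=\langle g',w\rangle-\langle u',Z\rangle+O(T^{-6}),\\ \langle u',Vu'\rangle&=\langle u,Vu\rangle+O(T^{-9}).\end{aligned}\tag{25}$$

*Step 3: A change of measure.* Fix $\eta\in(0,1)$ and write $\|y\|_M^2=\langle y,My\rangle$. On the range of $\Pi$, define

$$\Lambda_t=\eta B^{-1}+\Pi V\Pi,\qquad \chi_t=\|\Pi Z-\eta B^{-1}w\|^2_{\Lambda_t^{-1}},\qquad R^2=\|w\|_{B^{-1}}^2+\max_{t\le T}\chi_t.$$

Let $\mathbb Q$ be the law of the same experiment with $w\sim\mathcal N(0,B/\eta)$. Condition on the rest of $W$. Under $\mathbb Q$, the posterior density $\pi_t$ of $w$ is Gaussian with precision $\Lambda_t$, and $\chi_t$ is the squared standardized error of its mean. So, at any bounded stopping time of the data, $\chi_t$ is chi-squared with $d$ degrees of freedom.

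Divide the iterations into epochs on which $\lfloor\log_2\det\Lambda_t\rfloor$ is constant. There are $O(d\log T)$ epochs, and each starts at a stopping time $t_0$. Given $w$, the process

$$\frac{\pi_{t_0}(w)}{\pi_t(w)}=\Big(\frac{\det\Lambda_{t_0}}{\det\Lambda_t}\Big)^{1/2}e^{(\chi_t-\chi_{t_0})/2},\qquad t\ge t_0,$$

is a nonnegative martingale starting at one. Indeed, each new factor is the predictive density of an observation divided by its density given $w$.

Its supremum exceeds $y$ with conditional probability at most $1/y$. The conditional moment of order $1-\eta$ of the supremum is therefore at most $1/\eta$. Since $\mathbb E_{\mathbb Q}e^{(1-\eta)\chi_{t_0}/2}=\eta^{-d/2}$, summing over the epochs gives

$$\mathbb E_{\mathbb Q}\exp\{(1-\eta)\max_t\chi_t/2\}\le C(d\log T)\,\eta^{-d/2}.$$

Now $d\mathbb P/d\mathbb Q=\eta^{-d/2}\exp\{-(1-\eta)\|w\|^2_{B^{-1}}/2\}$. Hence

$$\mathbb Ee^{(1-\eta)R^2/2}\le C(d\log T)\,\eta^{-d}=T^{o(1)}.\tag{26}$$

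*Step 4: Conclusion.* Write

$$\langle g',w\rangle-\langle u',Z\rangle=\langle g'-\eta B^{-1}u',w\rangle-\langle u',\Pi Z-\eta B^{-1}w\rangle.$$

By the Cauchy–Schwarz inequality, its square is at most $R^2$ times

$$\begin{aligned}\|g'-\eta B^{-1}u'\|_B^2+\|u'\|_{\Lambda_t}^2&\le\langle g,Bg\rangle+\langle u',Vu'\rangle+C_0\eta\langle g,Ag\rangle\\&\le(1+\tau+C_0\eta)\sigma_t^2(r,x)+O(T^{-9}).\end{aligned}$$

Here $C_0$ depends only on $A$ and $B$, and we used (23)–(25).

By (26), $R\le T$ with probability $1-O(T^{-3})$. Outside an event of probability $O(T^{-3})$, the inequality in (10) thus holds in category $r$, for all $t\le T$, with $\sqrt{1+\tau+C_0\eta}\,R$ in place of $\xi_t$. Choose $\eta$ with $(1+\tau+C_0\eta)/(1-\eta)\le\lambda$, and apply Markov's inequality to (26). ∎

### E. Proof of Theorem 2

Put $\ell=\sqrt{2\log T}$.

*(i)* Condition on $(f,D_t)$, and suppose that $\xi_t\le\ell$. By (12) with $n=T^5$, with probability $1-O(T^{-4})$,

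$$|\tilde f_t(z)-f(z)|\le b_t(z):=6\ell\sigma_t(z)+2/T\quad\text{for all }z.\tag{27}$$

Let $z^*$ maximize $f$, and put $\Delta(z)=f(z^*)-f(z)$. Let $\bar z_t$ minimize $\sigma_t$ on the compact set $\{\Delta\le2b_t\}$, which contains $z^*$. Under (27),

$$\Delta(z_t)\le3b_t(\bar z_t)+b_t(z_t).\tag{28}$$

With probability at least $\bar\Phi(\xi_t)\ge T^{-2}$, we have $\tilde f_t(z^*)\ge f(z^*)-1/T$. Together with (27), this forces $\Delta(z_t)\le2b_t(z_t)$. Therefore, for large $T$,

$$s_t:=\mathbb E[\sigma_t^2(z_t)\mid f,D_t]\ge\tfrac12\bar\Phi(\xi_t)\,\sigma_t^2(\bar z_t).$$

Since $\sigma_t\le L$, the process $\exp\{\sum_{j\le t}(s_j/2-\sigma_j^2(z_j))/L^2\}$ is a supermartingale. With Lemma 4, this gives $\sum_{t\le T}s_t\le T^{o(1)}$ with probability $1-T^{-3}$.

Let $\xi=\max_t\xi_t$. If $\xi\le\ell$, sum (28) and apply the Cauchy–Schwarz inequality. If $\xi>\ell$, use the bound $\sup|f|\le C\ell$ from (13). In both cases, outside an event of probability $O(T^{-3})$,

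$$\sum_{t\le T}\Delta(z_t)\le T^{1/2+o(1)}\exp\{\min(\xi^2,\ell^2)/4\}.$$

The excluded event contributes $o(1)$ to the expected regret, because $\sup|f|$ has a finite second moment. By Lemma 2, the last exponential has expectation at most

$$O(1)+T^{o(1)}\int_0^{2\log T}e^{y/4-y/(2\lambda)}\,dy=T^{(1/2-1/\lambda)_++o(1)}.$$

Letting $\lambda$ decrease to $1+\tau$ proves (9).

*(ii)* Put $v=1-n\rho^2$. Fix a small $\eta>0$ and then a much smaller $\varepsilon>0$. Choose units so that $\sigma_\epsilon=\varepsilon$. Take $\|\phi_a\|=1$ for $a<m$ and $\|\phi_m\|=1/\varepsilon$. Use positive kernels with a common length scale so large that $\|\phi_a(x)-\phi_a(x')\|\le\varepsilon$ for all $a,x,x'$.

After one evaluation of a category, its single-output posterior variance is at most $2\varepsilon^2$ everywhere. Apply (13), and apply Lemma 2 with empty source sets and $y=2\ell$. For large $T$, the following hold on an event $\mathcal E$ of probability at least $1-T^{-2}$.

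1. For all $a$ and $x$, $|f_a(x)-f_a(0)|\le2\varepsilon\ell$.
2. At all iterations up to $T$, the single-output mean of each evaluated category is uniformly within $3\varepsilon\ell$ of its objective.
3. After its first evaluation, each draw of category $m$ up to iteration $T$ is uniformly within $3\varepsilon\ell$ of its mean.

The functions $f_1,\dots,f_{n+1}$ are exchangeable and independent of $f_m$. We may therefore draw $g_1,\dots,g_{n+1}$ from their joint law and assign $g_j$ to the $j$th of these categories to be visited. Categories not visited by iteration $T$ receive the remaining functions. This leaves the joint law of the objective and the history unchanged.

Set

$$\gamma=\frac{1+\eta}{\sqrt v\,(1+\tau)},\qquad u=\gamma v,\qquad b=\gamma(n-1)\rho^2,$$

so that $u+n\rho b=(1+\eta)\sqrt v$. Let $\mathcal F$ be the event

$$|g_j(0)+b\ell|\le1\ \ (j\le n),\qquad |g_{n+1}(0)-u\ell|\le1,\qquad |f_m(0)-(u-3\varepsilon)\ell|\le1.$$

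Let $B'$ be the correlation matrix of the first $n+1$ categories, and let $p=(-\rho,\dots,-\rho,1)^\top$. Then $(-b,\dots,-b,u)^\top=\gamma B'p$ and $p^\top B'p=v(1+\tau)$. The Gaussian density gives

$$\mathbb P(\mathcal F)=T^{-Q+o(1)},\qquad Q=\frac{(1+\eta)^2}{1+\tau}+\varepsilon^2(u-3\varepsilon)^2.$$

Take $\eta$ and $\varepsilon$ so small that $Q<\min\{1,\ 1/(1+\tau)+\delta\}$.

The first iteration selects category $m$ with a probability $p_0>0$ that does not depend on $T$ or on the objective. Suppose that it does so, and that $\mathcal E\cap\mathcal F$ holds. Every later draw of category $m$ is then at least $(u-12\varepsilon)\ell$.

Consider an iteration at which exactly $n$ of the correlated categories have been visited. The surrogate mean of the remaining one is $\rho$ times the sum of their single-output means. It is therefore at most $n\rho(-b+6\varepsilon)\ell$ everywhere. Its surrogate variance is at most $v+2\varepsilon^2$. For this category to be selected, its centered draw must somewhere exceed

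$$\big((1+\eta)\sqrt v-(12+6n)\varepsilon\big)\ell\ \ge\ (1+\eta/2)\sqrt{v+2\varepsilon^2}\,\ell.$$

By (13), this has probability at most $T^{-(1+\eta/2)^2+o(1)}$, conditionally on the functions and the past. The sum over $T$ iterations is $o(1)$.

Thus, with probability at least $(p_0-o(1))\mathbb P(\mathcal F)-T^{-2}$, the event $\mathcal E\cap\mathcal F$ holds and $g_{n+1}$ is never evaluated. Each iteration then has regret at least $\varepsilon\ell-2\ge1$. Hence $\mathit{BayesRegret}(T)\ge T^{1-Q-o(1)}$, which proves the claim. ∎
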